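# On learning many linear regressions when the noise depends on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies mixtures of $k$ well-separated linear regressions whose noise is centered and $\sigma$-subgaussian given the covariates, but otherwise arbitrary. The sample complexity jumps at $\sigma\approx k^{-1/2}$. It is polynomial below this level, and above it equals $\exp(\tilde\Theta(\sigma^2k^{4/3}))$, up to a factor of the dimension $d$. For regressors of unit length the exponential cost disappears. A thresholding algorithm then runs in time $d^{O((1+\sigma^2)\log k)}$, and a statistical query lower bound matches this exponent.

## 1 Introduction

A sample $(x,y)$ from a mixture of linear regressions (MLR) with $k\ge2$ components is generated by
$$\Pr(z=j)=p_j,\qquad x\sim\mathcal N(0,I_d),\qquad y=\langle w_z,x\rangle+\eta ,\tag{1}$$
where $x$ and $z$ are independent. An estimator *has accuracy* $\epsilon$ if, with probability at least $0.9$, it returns $k$ vectors which after relabeling satisfy $|w_j^*-w_j|\le\epsilon$ for all $j$.

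**Assumptions.** The numbers $k,\alpha,\sigma$ and $\Delta\le1$ are known, and $\epsilon\le\Delta/4$.

(A1) Every $p_j$ is at least $\alpha$.

(A2) $|w_j|\le1$, and $|w_i-w_j|\ge\Delta$ for $i\ne j$.

(A3) $\mathbf E[e^{t\eta}\mid x,z]\le e^{\sigma^2t^2/2}$ for all real $t$.

Thus, given $(x,z)$, the noise has mean zero and variance at most $\sigma^2$. Its law is unknown and may change with $(x,z)$.

Most work on many components takes the noise to be absent, or Gaussian and independent of $x$ [2–6]. In that setting the density, and without noise the regressors, can now be learned in polynomial time [6]. Parameter recovery in [4] needs $\Delta\ge\sigma\,\mathrm{poly}(k)$. Covariate-dependent noise has been treated for two components, either with an error of the order of the noise [7] or under a symmetry assumption [8]. Covariate-dependent contamination of a single regression is treated in [9]. We know of no bounds for growing $k$ under (A3).

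Huang and Chen [1] proposed to remove the condition $\Delta\ge\sigma\,\mathrm{poly}(k)$ by keeping the samples whose label lies at a high threshold. They state a quasi-polynomial bound for constant $\sigma$ and $\Delta$, and their argument appeals to the mean and the tails of the noise. (We use none of their lemmas. Selecting on $y$ tilts the noise: for Gaussian noise, $\mathbf E[x\mid y=T,z=j]$ is $Tw_j/(|w_j|^2+\sigma^2)$ rather than $Tw_j/|w_j|^2$.)

This raises the question of **how much noise a mixture of $k$ regressions can tolerate if its mean and its tails are all we know.** For constant $\Delta$ and $\epsilon$, and $\alpha\asymp1/k$, the answer is as follows.

* If $\sigma^2\le c/(k\log k)$, polynomially many samples suffice. If $\sigma^2\ge C\log^5k/k$, the worst case needs $\exp(\tilde\Omega(\sigma^2k^{4/3}))$ samples, and $d\exp(\tilde O(\sigma^2k^{4/3}))$ are enough (Theorem 2.7). So under (A3) a condition $\Delta\ge\sigma\,\mathrm{poly}(k)$ is unavoidable, and the right power is $\sqrt k$.
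* If the regressors are unit vectors, polynomially many samples suffice for every constant $\sigma$. Thresholding works in quasi-polynomial time, and statistical query algorithms cannot do better (Theorem 2.10).

The exponent $4/3$ balances two costs. Resolving the mixture inside its top $n$ principal directions costs about $\exp(\sigma^2kn)$ samples. Isolating a regressor that sticks out of these directions costs about $\exp(\sigma^2k^2/n^2)$. The two agree at $n=k^{1/3}$.

## 2 Main results

Below, $c$ and $C$ are positive absolute constants, $\gamma$ is the standard Gaussian measure, and TV is total variation distance. A *model* is the law of $(x,y)$ in (1) under (A1)–(A3).

We first look for covariates at which one regression is far from all others. The choice of signs in the next lemma is Bang's [10]. We also need the fact that it preserves volume.

**Lemma 2.1.** *Let $\theta_1,\dots,\theta_J$ be unit vectors and $t>0$. There is a map $U$ from $\mathbb R^d$ to $\{t\sum_j s_j\theta_j:s_j=\pm1\}$ such that $x\mapsto x+U(x)$ is injective and volume preserving, and $|\langle\theta_j,x+U(x)\rangle|\ge t$ for all $x$ and $j$.*

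*Proof.* Let $U(x)$ maximize $|x+U|$, with ties broken in a fixed order. Flipping $s_j$ cannot increase this norm, which gives $s_j\langle\theta_j,x+U(x)\rangle\ge t$. Adding the optimality inequalities for the squared norms at $x$ and $x'$ gives $\langle U(x)-U(x'),x-x'\rangle\ge0$. Hence $x\mapsto x+U(x)$ is injective. It is a translation on each of finitely many measurable pieces, so it preserves volume. $\square$

**Lemma 2.2.** *Let $\mathcal W$ be a set of at most $2k$ points in the unit ball, $w\in\mathcal W$, $|v|=1$ and $0<\kappa\le1$. Suppose $\langle v,w-u\rangle\ge\kappa$ for all but at most $J$ points $u\in\mathcal W$, where $J\ge1$. Then for $t>0$,*
$$\gamma\{x:|\langle u-w,x\rangle|\ge t|u-w|\text{ for all }u\in\mathcal W\}\ge\exp\big(-C(\log k+t^2J^2)/\kappa^2\big).$$

*Proof.* Put $\theta_u=(w-u)/|w-u|$ for $u\ne w$, $b=\sqrt{2\log 8k}$ and $\lambda=2(b+2tJ)/\kappa$. Let $E$ be the set where $|\langle v,x\rangle|\le b$ and all $|\langle\theta_u,x\rangle|\le b$. Then $\gamma(E)\ge1/2$.

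Apply Lemma 2.1 to the $\theta_u$ of the exceptional points, and set $S(x)=\lambda v+U(x+\lambda v)$. For $x\in E$, the point $x+S(x)$ satisfies the required inequality for exceptional $u$ by that lemma. For the other $u$,
$$\langle\theta_u,x+S(x)\rangle\ge-b+\lambda\kappa/2-tJ\ge t .$$
On $E$ we have $|S|\le2\lambda$ and $|\langle x,S\rangle|\le2\lambda b\le2\lambda^2$. So the Gaussian density at $x+S(x)$ is at least $e^{-4\lambda^2}$ times the density at $x$. The map is injective and volume preserving, so the image of $E$ has Gaussian measure at least $e^{-4\lambda^2}/2$. $\square$

Next we show that different regressors give different laws. Write
$$L=\log\frac{2}{\alpha\epsilon},\qquad H=\frac{\sigma^2L}{\alpha^{4/3}\epsilon^4}.$$

**Lemma 2.3.** *Let $P,P'$ be models with regressor sets $W,W'$, and suppose some $w\in W$ is at distance more than $\epsilon$ from $W'$.*

*(a) If $\sigma^2\le\alpha\epsilon^2/(80\log(10/\alpha))$, then $\mathrm{TV}(P,P')\ge\alpha/4$.*

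*(b) In all cases, $\mathrm{TV}(P,P')\ge\frac\alpha4e^{-CH}$.*

*(c) If all regressors are unit vectors, then $\mathrm{TV}(P,P')\ge\exp(-C(1+\sigma^2)L/\epsilon^6)$.*

*Proof.* Let $\tau(x)$ be the TV distance between the two conditional laws of $y$, so that $\mathrm{TV}(P,P')=\int\tau\,d\gamma$. Put
$$T=\epsilon^{-1}\sqrt{8\log(10/\alpha)},\qquad \omega=\min\{T,\sqrt{\alpha/10}/\sigma\}.$$
By (A3), $|\mathbf E[e^{i\omega\eta}\mid x,z]-1|\le\omega^2\sigma^2/2\le\alpha/20$. Compare the two conditional means of $\cos(\omega(y-\langle w,x\rangle))$, and average over $x\sim Q=\mathcal N(0,\Gamma)$. This gives
$$\sum_jp_jK(w_j)-\sum_jp_j'K(w_j')\le\frac\alpha{10}+2\int\tau\,dQ,\qquad K(u)=e^{-\omega^2(u-w)^{T}\Gamma(u-w)/2}.\tag{2}$$

In case (a) we have $\omega=T$. With $\Gamma=I$ the left side of (2) is at least $0.9\alpha$, which proves (a).

For (b) we may now assume $\Lambda:=T/\omega>1$. Put $n=\alpha^{-1/3}\epsilon^{-2}$. Then
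$$L+\epsilon^{-2}\log k\le Cn,\qquad n\le\Lambda^2n\le CH.\tag{3}$$
Let $\zeta=e^{-C_0L}$ with $C_0$ large, and call $x$ *bad* if $\tau(x)>\zeta$. If (b) fails with a large enough constant, then Markov's inequality and (3) give $\gamma(\text{bad})\le e^{-C_1H}$, with $C_1$ as large as we wish.

Let $V$ be spanned by the eigenvectors of $\sum p_jw_jw_j^T+\sum p_j'w_j'w_j'^T$ with eigenvalue above $1/n$. Then $\dim V\le2n$. Write $u=u_V+u^\perp$ for the orthogonal decomposition, and call a regressor *outer* if $|u^\perp|\ge\epsilon/4$.

*Step 1: each outer regressor has a partner in the other model, within distance $C\zeta/\alpha$, whose proportion differs by at most $3\zeta$.*

Say $u\in W$ is outer, with proportion $q$, and let $v=u^\perp/|u^\perp|$. Since $v\perp V$, at most $J=64/(\alpha n\epsilon^2)=64\alpha^{-2/3}$ regressors have inner product above $\epsilon/8$ with $v$. Let $D=\sigma\sqrt{2\log(2/\zeta^2)}$. Given $(x,z)$,
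$$\Pr(|\eta|\ge D)\le\zeta^2,\qquad\mathbf E\big[|\eta|\mathbf 1\{|\eta|\ge D\}\big]\le D\zeta .$$
Apply Lemma 2.2 to $W\cup W'$ at the point $u$, with $\kappa=\epsilon/8$ and $t=10D/\Delta$. By (3), the resulting set has measure at least $e^{-CH}$. Fix a point $x$ in it that is not bad, and put $r=y-\langle u,x\rangle$.

For every regressor at distance at least $\Delta/2$ from $u$, the conditional mean of $r$ lies outside $(-5D,5D)$. This covers $W\setminus\{u\}$ and all of $W'$ except at most one point $u'$. The event $|r|\le D$ has conditional probability at least $\alpha/2$ under $P$, hence more than $\zeta^2$ under $P'$. So $u'$ exists and $|\langle u'-u,x\rangle|\le2D$. Let $q'$ be its proportion.

The event $|r|\le4D$ now has conditional probabilities within $\zeta$ of $q$ and of $q'$, so $|q-q'|\le3\zeta$. The two conditional means of $r\mathbf 1\{|r|\le4D\}$ are $O(D\zeta)$ and $q'\langle u'-u,x\rangle+O(D\zeta)$, and they differ by at most $8D\zeta$. Therefore $\alpha t|u'-u|\le CD\zeta$, as claimed.

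*Step 2: the remaining regressors.* By Step 1, $w$ is not outer. Let $\Gamma$ equal $\Lambda^2I$ on $V$ and $I$ on $V^\perp$. Then $K$ is $T$-Lipschitz, $0\le K\le1$ and $K(w)=1$.

If $u'\in W'$ is not outer, then $|(u'-w)_V|\ge\epsilon/2$, so $K(u')\le\alpha/10$. The outer points of $W'$ have distinct partners in $W\setminus\{w\}$, which cancel their terms in (2) up to a total of $3k\zeta+CT\zeta/\alpha\le\alpha/10$. So the left side of (2) is at least $0.8\alpha$, and $\int\tau\,dQ\ge0.35\alpha$.

On the other hand, a chi-square tail bound gives $Q(|x_V|^2>C\Lambda^2n)\le\alpha/10$. Off this event, $dQ/d\gamma\le e^{|x_V|^2/2}\le e^{CH}$. Hence
$$\int\tau\,dQ\le\zeta+\alpha/10+e^{CH}\gamma(\text{bad})<0.35\alpha .$$
This contradiction proves (b).

For (c), let $D=\sigma\sqrt{2\log(8/\alpha)}$. Apply Lemma 2.2 to $W'\cup\{w\}$ with $v=w$, $\kappa=\epsilon^2/2$, $J=1$ and $t=2D/\epsilon$. On the resulting set, the event $|y-\langle w,x\rangle|\le D$ has conditional probability at least $\alpha/2$ under $P$ and at most $\alpha/4$ under $P'$. $\square$

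The noise is an infinite-dimensional unknown, but (A3) is a convex constraint. Le Cam's testing method [11] therefore turns Lemma 2.3 into an estimator.

**Lemma 2.4.** *Fix a class of parameters satisfying (A1) and (A2). Suppose that, at noise level $\sqrt2\sigma$, any two models from the class whose regressor sets are more than $\epsilon/2$ apart in Hausdorff distance have TV distance at least $\delta$. Then, at noise level $\sigma$, accuracy $\epsilon$ is attained with $Cdk\delta^{-2}\log(1/\rho)$ samples, where $\rho=c\min\{\epsilon,\delta,\delta\sigma\}$.*

*Proof.* Add independent $\mathcal N(0,\sigma^2)$ noise to each label. For a parameter $\mu=(p_j,w_j)_j$, the resulting densities form a convex set $\mathcal P_\mu\subset L^1$.

Take a $\rho$-net inside the class for the distance $\max_j|w_j-w_j'|+\sum_j|p_j-p_j'|$. Its log-cardinality can be kept below $Cdk\log(1/\rho)$. Let $\mu^*$ be the net point nearest to the truth. Keeping the same conditional noise laws shows that the smoothed data law is within TV distance $\rho+\rho/\sigma\le\delta/8$ of $\mathcal P_{\mu^*}$.

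Consider net points $\mu,\mu'$ whose regressor sets are more than $\epsilon/2$ apart. The Hahn–Banach theorem gives a function $|\phi|\le1$ and a number $a$ with $\mathbf E\phi\ge a+\delta$ on $\mathcal P_\mu$ and $\mathbf E\phi\le a-\delta$ on $\mathcal P_{\mu'}$. Decide between $\mu$ and $\mu'$ by comparing the sample mean of $\phi$ with $a$.

By Hoeffding's inequality, $\mu^*$ wins all its comparisons with probability at least $0.9$. Return any undefeated net point. Its regressor set is within $\epsilon/2$ of that of $\mu^*$, and separation turns this into a matching. $\square$

We turn to the lower bound. The next lemma says when small centered noise can make two measures on the line equal. It is a lattice version of the potential method of Chacon and Walsh [12].

**Lemma 2.5.** *Let $\lambda,\lambda'$ be finitely supported positive measures on $\mathbb R$, and let $\psi(\theta)=\int(t-\theta)_+\,d(\lambda-\lambda')(t)$. Suppose that, for each $\theta\in h\mathbb Z$, both measures give mass at least $4|\psi(\theta)|/h$ to $[\theta-h/2,\theta+h/2]$. Then they can be turned into the same measure by giving each atom a random displacement of mean zero and size at most $2h$.*

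*Proof.* Round each atom without bias to a neighboring point of $h\mathbb Z$, obtaining $\bar\lambda$ and $\bar\lambda'$. This leaves $\psi$ unchanged on $h\mathbb Z$, and both new measures have mass at least $2|\psi(\theta)|/h$ at $\theta$.

With $\partial^2f(\theta)=f(\theta+h)-2f(\theta)+f(\theta-h)$, we have $\bar\lambda-\bar\lambda'=\partial^2\psi/h$. Hence
$$\bar\lambda+\partial^2\psi_-/h=\bar\lambda'+\partial^2\psi_+/h .$$
Each side is obtained by taking mass $2\psi_\mp(\theta)/h$ from every site $\theta$ and sending half of it to each neighbor. $\square$

**Lemma 2.6.** *There is an absolute constant $\Delta_0>0$ with the following property. For all large $k$ and all $\sigma^2\ge C\log^5k/k$, there are two models $P,P'$ in dimension $O(k^{1/3}\log k)$, with $\alpha=1/(2k)$, $\Delta=\Delta_0$, $1/2\le|w_j|\le1$ and $|\eta|\le\sigma$, such that*
$$\mathrm{TV}(P,P')\le\exp(-c\sigma^2k^{4/3}/\log^4k),$$
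*while some regressor of $P$ is at distance at least $\Delta_0$ from all regressors of $P'$.*

*Proof.* Put
$$n=\lfloor((k-1)/10)^{1/3}\rfloor,\quad m=\lceil3\log_2k\rceil,\quad h=\sigma/2,\quad R=c_0hn^2/\log^2n,$$
with $c_0$ small. We work in the orthogonal sum of $n$ blocks $E_a=\mathbb R\times\mathbb R^m$. For $x=(x_a,x_a')_{a\le n}$, let
$$\rho_a=|x_a|+|x_a'|/\sqrt m,\qquad\bar\rho_a=\max\{\rho_a,h\}.$$
We consider only $|x|\le R$. Then $\bar\rho_a\le2R$ and $\sum_a\bar\rho_a^2\le3R^2$. Each random choice below succeeds with probability $1-o(1)$.

*Step 1: a background whose projections have no gaps.* In each block draw $n^2$ points uniformly from the cylinder $\{(t,t'):|t|\le1/2,\ |t'|\le1/2\}$. For such a point $u\in E_a$, the variable $\langle u,x\rangle$ is symmetric and log-concave, with standard deviation comparable to $\rho_a$.

A centered log-concave density of variance one is at least $c$ on $[-c,c]$ [13]. So for some absolute $c_1\le1/12$, the density of $\langle u,x\rangle$ is at least $c_1/\rho_a$ on $[-2c_1\rho_a,2c_1\rho_a]$. If $|\theta|<c_1\rho_a$, the slab $|\langle u,x\rangle-\theta|\le h/2$ therefore has probability at least
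$$ch/\bar\rho_a\ge c\log^2n/(2c_0n^2).$$

We use the relative Vapnik–Chervonenkis inequality [14]. For $N$ points and a class of VC dimension $r$, the probability that some set of measure at least $q$ receives less than half its expected number of points is at most $4(2N+1)^re^{-Nq/16}$. Slabs in $E_a$ have $r=O(m)$, so this bound is $o(1/n)$ when $c_0$ is small. Define
$$A=\{a:|\theta|<c_1\rho_a\},\qquad G=\sum_{a\in A}1/\bar\rho_a .$$
Simultaneously for all $|x|\le R$ and all $\theta$, we obtain
$$\#\{\text{background points }u:|\langle u,x\rangle-\theta|\le h/2\}\ge c\,n^2hG.\tag{4}$$

*Step 2: a signed measure that hides the origin.* Let $s=14$. Draw a vector $b$ by choosing a block $a$ uniformly, and then a uniform point of
$$\frac{c_1}{2s}\big\{(t,t')\in E_a:\ 1/2\le|t|\le1,\ |t'|\le m^{-1/2}\big\}.$$
Given $a$, the variable $\langle b,x\rangle$ is symmetric and bounded by $c_1\rho_a/(2s)$. Its density is at most $C\sqrt m/\rho_a$, because its two independent summands have densities at most $C/|x_a|$ and $Cm/|x_a'|$.

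Let $\beta_j$ be the law of a sum of $j$ independent copies of $b$, and put
$$\nu=\delta_0-2\beta_s+\beta_{2s},\qquad\psi_\nu(\theta)=\int(\langle u,x\rangle-\theta)_+\,d\nu(u).$$
Let $f(t)=(t-\theta)_+$, and let $X,X'$ be independent copies of $\langle u,x\rangle$ with $u\sim\beta_s$. Then
$$\psi_\nu(\theta)=\mathbf E[f(X+X')-f(X)-f(X')+f(0)].$$
Condition on the chosen blocks. Let $\rho$ and $\rho'$ be the largest $\rho_a$ used by $X$ and by $X'$, and suppose $\rho\ge\rho'$.

* The term $\mathbf E[f(X+X')-f(X)]$ vanishes if $|\theta|\ge c_1\rho$, since $f$ is then affine on the relevant range. Otherwise Taylor's formula bounds it by $C\sqrt m\,\rho'^2/\rho$, since the second derivative of $t\mapsto\mathbf Ef(X+t)$ is a value of the density of $X$.
* The term $\mathbf Ef(X')-f(0)$ vanishes if $|\theta|\ge c_1\rho'$, and is otherwise at most $\rho'$.

Both terms are nonnegative. Put $g(\rho)=\mathbf 1\{|\theta|<c_1\rho\}/\bar\rho$, where a bar again denotes the maximum with $h$. We have $\rho'^2/\rho\le\bar\rho'^2/\bar\rho$ and $\rho'\le\bar\rho^2/\bar\rho'$. So the conditional expectation is bounded in absolute value by
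$$C\sqrt m\,\big(\bar\rho'^2g(\rho)+\bar\rho^2g(\rho')\big).$$
This bound is symmetric, so it also holds when $\rho<\rho'$. The variables $\rho,\rho'$ are independent, with $\mathbf E\bar\rho^2\le3sR^2/n$ and $\mathbf Eg(\rho)\le sG/n$. Therefore
$$|\psi_\nu(\theta)|\le C\sqrt m\,R^2G/n^2.\tag{5}$$

*Step 3: discretization.* For $j\in\{s,2s\}$, draw $N=n^3$ points from $\beta_j$, and let $\hat\beta_j$ be uniform on these points and their negatives. Put $\hat\nu=\delta_0-2\hat\beta_s+\hat\beta_{2s}$. Both $\nu$ and $\hat\nu$ are symmetric, have total mass zero and live in the unit ball. So $\psi_\nu$ and $\psi_{\hat\nu}$ are even and vanish for $|\theta|>R$.

For $\theta\ge0$, the function $F_{x,\theta}(u)=\frac12(|\langle u,x\rangle|-\theta)_+$ vanishes unless $u$ uses a block in $A$. For a fixed nonempty set $A_0$ of blocks, consider the class
$$\big\{\mathbf 1\{u\text{ uses a block in }A_0\}\,F_{x,\theta}(u):\ |x|\le R,\ 0\le\theta\le R\big\}.$$
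Its members are bounded by $R$ and have second moment at most $v=2sR^2|A_0|/n$. Let $Z$ be the largest deviation of a sample mean from its expectation over this class. Symmetrization and contraction give $\mathbf EZ\le C\sqrt{v/N}$. Talagrand's inequality gives
$$Z\le C\big(\mathbf EZ+\sqrt{vt/N}+Rt/N\big)$$
with probability at least $1-e^{-t}$ (see [15] for these tools).

Take $t=3|A_0|\log n$ and a union bound over $A_0$. This yields $|\psi_{\hat\nu}-\psi_\nu|\le CR|A|\sqrt{\log n}/n^2$. Since $|A|\le2RG$, together with (5) we get
$$|\psi_{\hat\nu}(\theta)|\le C\sqrt{\log n}\,R^2G/n^2=o(1)\,h^2n^2G,\tag{6}$$
uniformly in $|x|\le R$ and $\theta$.

*Step 4: separation.* The $\mathbb R^m$-parts of the background points have norm at least $1/4$ and mutual distance at least $1/4$. Indeed, within a block each such condition fails with probability at most $2^{-m}\le k^{-3}$. The points from Step 3 have norm at most $\sqrt2c_1\le1/8$, so they are far from the background.

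Take two of the independent points $u,u'$ from Step 3, and reveal the blocks of $s$ summands of $u$ last. If each of these shares its block with another summand of $u$ or $u'$, then at least $s/2=7$ of them land in a block already used. This has probability $O(n^{-7})$, and there are $O(n^6)$ pairs. Otherwise some summand is alone in its block, so $|u|$ and $|u\pm u'|$ are at least $\Delta_0:=c_1/(4s)$.

*Step 5: the models.* Let $\pi$ be the counting measure on the $5n^3$ points constructed so far, and put
$$\mu_+=\pi+\delta_0+\hat\beta_{2s},\qquad\mu_-=\pi+2\hat\beta_s .$$
Their difference is $\hat\nu$. By (4) and (6), their images under $u\mapsto\langle u,x\rangle$ satisfy Lemma 2.5 for every $|x|\le R$.

Add one coordinate $e_0$. The mixing measure of $P$ is $\mu_+$ translated by $e_0/2$ plus $\mu_-$ translated by $-e_0/2$. For $P'$, exchange $\mu_+$ and $\mu_-$. Each has $10n^3+1$ atoms. Complete both to $k$ atoms with the same noiseless unit masses, drawn like background points and translated by $e_0/2$. Step 4 applies to these too. All masses lie in $[1,2]$, so after normalization every proportion is at least $1/(2k)$.

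The regressor $e_0/2$ of $P$ is at distance at least $\Delta_0$ from all regressors of $P'$. Use the noise of Lemma 2.5 when $|x|\le R$, and no noise otherwise. It is centered and bounded by $\sigma$, so (A3) holds by Hoeffding's lemma. The conditional laws of $y$ agree for $|x|\le R$. Thus
$$\mathrm{TV}(P,P')\le\gamma(|x|>R)\le2^{d/2}e^{-R^2/4}\le e^{-R^2/8},$$
where the last step uses $\sigma^2\ge C\log^5k/k$. $\square$

These lemmas give the first theorem.

**Theorem 2.7.** *Let $\sigma_*^2=\alpha\epsilon^2/(640\log(10/\alpha))$.*

*(a) If $\sigma\le\sigma_*$, then $O(dkL/\alpha^2)$ samples suffice for accuracy $\epsilon$.*

*(b) If $\sigma\ge\sigma_*$, then $d\exp(C\sigma^2\alpha^{-4/3}\epsilon^{-4}L)$ samples suffice.*

*(c) Let $k$ be large, $\alpha=1/(2k)$, $\Delta=\Delta_0$, $d\ge Ck^{1/3}\log k$ and $\sigma^2\ge C\log^5k/k$. Every estimator of accuracy $\Delta_0/4$ needs $\exp(c\sigma^2k^{4/3}/\log^4k)$ samples.*

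*Proof.* For (a) and (b), apply Lemma 2.3 with $\sqrt2\sigma$ and $\epsilon/2$, and then Lemma 2.4. In (a) we may raise $\sigma$ to $\sigma_*$. In (b) we have $H\ge cL$, which absorbs the polynomial factors. In (c), an estimator using $N$ samples distinguishes the two models of Lemma 2.6, so $N\cdot\mathrm{TV}(P,P')\ge0.8$. $\square$

We now take the regressors to be unit vectors. The high threshold comes from [1], but we estimate the probability of exceeding it as a function of the covariates. The tool is low-degree Hermite regression, as in [16]. Reading parameters from gradients at remote points is an idea found in [17].

**Lemma 2.8.** *For unit regressors, accuracy $\epsilon$ is attained with time and sample size*
$$(d+1)^{O\left((1+\sigma^2)\Delta^{-4}\log\frac{2+\sigma}{\alpha\epsilon}\right)}.$$

*Proof.* For the analysis, let $x'$ be an independent copy of $x$, and put $\xi=(x+x')/\sqrt2$ and $g=(x-x')/\sqrt2$. Then
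$$Y:=\sqrt2y=\langle w_z,\xi\rangle+\eta',\qquad\eta'=\langle w_z,g\rangle+\sqrt2\eta .$$
Given $(\xi,z)$, the variable $\eta'$ is $\bar\sigma$-subgaussian with $\bar\sigma^2=1+2\sigma^2$, and $\mathbf E[\eta'g\mid\xi,z]=w_z$. Define
$$F_\theta(\xi)=\Pr(Y>\theta\mid\xi),\qquad G_\theta(\xi)=\mathbf E[(Y-\theta)_+\mid\xi].$$
Gaussian integration by parts gives $\nabla G_\theta=\mathbf E[(Y-\theta)_+g\mid\xi]$.

Let $\delta=c\alpha^3\epsilon^2$ and $D=C\bar\sigma\sqrt{\log(\bar\sigma/\delta)}$. Suppose no $\langle w_j,\xi\rangle$ is within $D$ of $\theta$, and let $S=\{j:\langle w_j,\xi\rangle>\theta\}$. Then $(Y-\theta)_+$ differs from $(Y-\theta)\mathbf 1\{z\in S\}$ by at most $|\eta'|\mathbf 1\{|\eta'|\ge D\}$. The tail bound and Cauchy–Schwarz give
$$\Big|F_\theta(\xi)-\sum_{j\in S}p_j\Big|\le\delta,\qquad\Big|\nabla G_\theta(\xi)-\sum_{j\in S}p_jw_j\Big|\le\delta.\tag{7}$$

Fix $\theta=16D/\Delta^2$ and draw $M=e^{C\theta^2}$ fresh Gaussian points $\xi$. Since $\langle w_i,w_j\rangle\le1-\Delta^2/2$ for $j\ne i$, the event
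$$\langle w_i,\xi\rangle\in[\theta+3D,\theta+4D],\qquad\langle w_j,\xi\rangle\le\theta-3D\quad(j\ne i)\tag{8}$$
has at least half the probability of its first condition. So with probability $0.99$, for every $i$ some drawn point satisfies (8).

In the orthonormal Hermite basis $(h_I)$, the coefficients of $F_\theta$ and $G_\theta$ are
$$2^{-|I|/2}\,\mathbf E[\mathbf 1\{Y>\theta\}h_I(x)]\quad\text{and}\quad2^{-|I|/2}\,\mathbf E[(Y-\theta)_+h_I(x)].$$
Estimate those with $|I|\le\ell$ by means over $(6(d+1))^\ell$ samples. We have $\|h_I\|_4^2\le3^{|I|}$ and $\|\nabla f\|_2^2=\sum_I|I|\langle f,h_I\rangle^2$. Hence the estimates of $F_\theta$, $F_{\theta\pm2D}$ and $\nabla G_\theta$ have mean squared error at most $C\ell2^{-\ell}\theta^2$ at a Gaussian point. Take $\ell$ to be a large multiple of $\theta^2$. With probability $0.99$, all estimates are then within $\delta$ at all $M$ points.

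Keep $\xi$ if
$$\hat F_{\theta+2D}(\xi)\ge\alpha/2\quad\text{and}\quad\hat F_{\theta-2D}(\xi)-\hat F_{\theta+2D}(\xi)\le\alpha/2 .$$
Every point satisfying (8) is kept. At a kept point, no $\langle w_j,\xi\rangle$ is within $D$ of $\theta$, and $S$ is nonempty. By (7), the vector $u=\nabla\hat G_\theta(\xi)/\hat F_\theta(\xi)$ is within $C\delta/\alpha$ of the weighted mean of $\{w_j\}_{j\in S}$.

This mean has norm $1$ if $|S|=1$, and squared norm at most $1-\alpha^2\Delta^2$ otherwise. So the vectors $u$ with $|u|\ge1-\alpha^2\Delta^2/4$ form $k$ clusters, each within $\epsilon/2$ of its own $w_i$. Return one vector from each cluster. $\square$

This algorithm uses the data only through sample means. A *statistical query* (SQ) algorithm may ask for $\mathbf E\phi(x,y)$, for any $|\phi|\le1$, and receives it up to an adversarial error called the tolerance. The next proof follows the hidden-direction method of [18].

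**Lemma 2.9.** *Let $k$ be large, $3\le\sigma\le k^{1/10}$ and $2k\le d\le e^{\sqrt k}$. For unit regressors with $p_j=1/k$ and $\Delta=1/\sqrt2$, an SQ algorithm with accuracy $\Delta/4$ and tolerance $d^{-\sigma^2\log k/60}$ needs at least $e^{\sqrt d/20}$ queries.*

*Proof.* Let $m=\lfloor\sigma^2\log k/5\rfloor$.

*Moment matching.* Let $\varphi$ be the standard normal density, $Q$ a polynomial of degree at most $m$, and $f=Q\varphi$. Then $f$ lies in the span of the Hermite functions $\chi_0,\dots,\chi_m$, which are orthonormal in $L^2(\mathbb R)$. The bound $|\chi_j|\le1$ and Mehler's formula at parameter $1/2$ give
$$K(t):=\sum_{j\le m}\chi_j(t)^2\le\min\{m+1,\ 2^me^{-t^2/3}\}.$$
Since $f(t)^2\le K(t)\|f\|_1\|f\|_\infty$, we obtain $|f(t)|\le B(t)\|f\|_1$. Here $B(t)=m+1$ for $t^2\le5m$, and $B(t)=(m+1)e^{-t^2/12}$ otherwise.

Let $q_l(t)$ be the probability that $\pm t/2$, with a random sign, is rounded without bias to the integer $l$. Put $b_l=\int q_lB\,dt$. The functional $Q\mapsto\int q_lQ\,d\gamma$ has norm at most $b_l$ with respect to $L^1(\gamma)$. By Hahn–Banach there are functions $f_l=f_{-l}$ with $|f_l|\le b_l$ such that $r_l=q_l-f_l$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $m$. Also,
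$$\sum_lb_le^{(|l|+1)^2/(2\sigma^2)}\le\int B(t)e^{(t^2/4+4)/\sigma^2}dt\le Cm^{3/2}e^{5m/(4\sigma^2)}=O(k^{0.6}).\tag{9}$$
Since $\sum_l\|q_l\|_{L^2(\gamma)}\le C$, it follows that $\sum_l\|r_l\|_{L^2(\gamma)}\le k/4$.

*The models.* Write $x=(x_0,x_1,\dots,x_{k-2},x')$ and $w_0=\frac{\sqrt3}2e_0$. For a unit vector $v$ in the $x'$-space, take the regressors $w_0+e_j/2$ for $1\le j\le k-2$, and $w_0\pm v/2$. Put $Y=y-\langle w_0,x\rangle$, $t=\langle v,x'\rangle$ and $J=\lfloor k/2\rfloor$. Let $\pi_t$ be the symmetric law on $\mathbb Z$ with $\pi_t(l)=\frac4J(b_l-f_l(t))$ for $l\ne0$, which exists by (9).

Let $\mathcal E$ be the event that at least $J$ of $|x_1|,\dots,|x_{k-2}|$ are at most $1$. It fails with probability at most $e^{-ck}$. On $\mathcal E$, the first $J$ such components draw $Y$ from $\frac12\pi_t+\frac12\delta_{x_j}$, and the components $w_0\pm v/2$ round $\pm t/2$ without bias to $\mathbb Z$. All other noise is zero.

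Each noise law is centered, and $\mathbf Ee^{\eta^2/(2\sigma^2)}\le3/2$ by (9). This implies (A3), because comparing power series and applying Cauchy–Schwarz gives
$$e^{\lambda\eta}-1-\lambda\eta\le2(e^{|\lambda\eta|/2}-1)^2\le2(e^{\lambda^2\sigma^2/2}-1)(e^{\eta^2/(2\sigma^2)}-1).$$

*The queries.* On $\mathcal E$, the conditional law of $Y$ depends on $v$ only through the term $\frac2k\sum_{l\ne0}r_l(t)(\delta_l-\delta_0)$. So for each query $\phi$ there are a number $a(\phi)$ and functions $|\phi_l|\le2$, all independent of $v$, such that
$$|\mathbf E\phi-a(\phi)-\Phi(v)|\le e^{-ck},\qquad\Phi(v)=\frac2k\sum_{l\ne0}\mathbf E[r_l(\langle v,x'\rangle)\phi_l(x')].$$
A random choice gives $\lfloor e^{\sqrt d/10}\rfloor$ unit vectors $v$ with pairwise inner products at most $d^{-1/4}$ in absolute value. For two of them, the functions $r_l(\langle v,\cdot\rangle)$ have correlation at most $d^{-m/4}$ in absolute value. By Cauchy–Schwarz, the average of $|\Phi(v)|$ over any $N$ of these vectors is at most $(1/N+d^{-m/4})^{1/2}$.

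Put $\tau=d^{-m/10}$, which is at most the stated tolerance. Then $|\Phi(v)|>\tau/2$ for at most $8/\tau^2=e^{o(\sqrt d)}$ of the vectors, and $e^{-ck}\le\tau/2$. So the answers $a(\phi)$ to $e^{\sqrt d/20}$ queries are all valid for a fraction $1-o(1)$ of the vectors. These answers do not depend on $v$, and a fixed output is accurate for at most $k$ of the vectors. Averaging over the algorithm's randomness completes the proof. $\square$

Lemmas 2.3(c) and 2.4 bound the sample size, and Lemmas 2.8 and 2.9 bound the time. This proves the second theorem.

**Theorem 2.10.** *Consider unit regressors with constant $\Delta\le1/\sqrt2$ and constant $\epsilon$, and let $\alpha\asymp1/k$ and $\sigma\le k^{1/10}$. They can be recovered from $d\,k^{O(1+\sigma^2)}$ samples if time is unrestricted. They can also be recovered with time and sample size $(d+1)^{O((1+\sigma^2)\log k)}$. For $\sigma\ge3$ and $2k\le d\le e^{\sqrt k}$, every SQ algorithm needs tolerance $d^{-\Omega(\sigma^2\log k)}$ or $e^{\Omega(\sqrt d)}$ queries.*

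## 3 Conclusion

When only the conditional mean and tails of the noise are known, a separated mixture of $k$ regressions tolerates noise up to about $k^{-1/2}$. Beyond that level its worst-case sample complexity is $\exp(\tilde\Theta(\sigma^2k^{4/3}))$, up to a factor of $d$. For unit regressors, thresholding removes this barrier at a quasi-polynomial cost that SQ algorithms cannot avoid.

Three points remain open. The bounds of Theorem 2.7 differ by logarithmic factors in the exponent. Its estimator is not computationally efficient, even below the critical noise level. Finally, its lower bound uses slightly unequal proportions, and we do not know whether the exponent $4/3$ persists when they are exactly equal.
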